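# Learning Parities with Neural Networks at the Statistical-Query Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely and Malach showed that gradient descent on a depth-two network learns sparse parities under one particular distribution on which linear methods fail. They asked which properties of a distribution make this possible. We answer this for all distributions in which $k\le n/2$ relevant bits are exchangeable given the label and the other bits are uniform. An explicit quantity $\Gamma$ decides the matter. If $\Gamma$ is at least inverse polynomial, mini-batch gradient descent from a dense random initialization approaches the Bayes error in polynomial time. Otherwise, no efficient statistical-query algorithm noticeably beats a constant prediction. The label may be a parity or any other symmetric function of the relevant bits, with or without noise. On the original family, our result extends the degree from odd $k=O(n^{1/10})$ to all $3\le k\le n/2$. At the top of this range, linear methods need dimension or norm $2^{\Omega(n)}$.

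## 1 Introduction

Parities are a standard test of whether a neural network can do more than fit a linear classifier over fixed features. Daniely and Malach [12] considered an equal mixture of two input distributions: the uniform one, and one in which all $k$ bits of the parity agree. They proved that gradient descent learns this family, while linear methods need dimension or norm exponential in $k$.

Their theorem assumes odd $k=O(n^{1/10})$ and exact population gradients. Its error bound at width $2q$ contains the terms $k^8/\sqrt q$ and $qk/\sqrt n$, so it is informative only for $k=O(n^{1/34})$. The proof also rests on a special property of the mixture: each relevant bit, taken alone, is strongly correlated with the label.

What does the network really need from the distribution? We let the relevant bits follow an *arbitrary* exchangeable distribution, and let the label depend arbitrarily on their sum. We show that one non-negligible moment of constant order suffices. This moment need not involve the label, so the network can learn even when the label is uncorrelated with every polynomial of degree below $k-O(1)$. The same condition is necessary for every statistical-query (SQ) algorithm. Within this class, one architecture and one training procedure therefore learn everything that SQ algorithms learn efficiently.

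### 1.1 Related Work

The closest work after [12] is that of Shi, Wei and Liang [19]. They extend its analysis to finite samples and to structured data on which the initial gradients align with useful directions. Parities have also been learned from biased inputs and curricula [17, 10, 4], and from random walks [9]. Under the uniform distribution, networks learn $k$-parities at cost $n^{O(k)}$, in line with the SQ bound [6, 13, 16]. A discrete initialization also lets them learn almost-full parities [3]. Barzilai [7] recently gave a distribution-free superpolynomial separation from fixed features, for a class of DNF formulas.

General criteria for learnability have been studied for a fixed number of relevant variables [2, 14], and for weak learning under the uniform distribution [1]. Gradient descent can simulate any SQ algorithm if the network is built to encode that algorithm [5].

Our result differs in three ways. First, it gives a necessary and sufficient condition over a class of dependent input distributions, with $k$ as large as $n/2$. To our knowledge, no such result was known for a fixed depth-two architecture. Second, it reaches the Bayes error. Third, it does not need the neurons to align with the target: the first step turns each weight vector by an angle of only $O(1/n)$.

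We take the two-phase scheme and its online analysis from [12]. The Fourier expansion of the gradient at a random sign vector follows [6]. The use of random biases to represent univariate functions is standard; see, for example, [11].

## 2 Problem Setting

Let $\mathcal X=\{\pm1\}^n$ and $\mathcal Y=\{\pm1\}$. We take $n\ge3$ odd, which can always be arranged by appending a uniform bit. For a distribution $\mathcal D$ and a function $g:\mathcal X\to\mathbb R$, write
$$L_{\mathcal D}(g)=\mathbb E\max\{1-yg(x),0\},\qquad \operatorname{err}_{\mathcal D}(g)=\Pr[\operatorname{sign}g(x)\ne y].$$
For a vector $z$ and a set $S$, let $z_S=\prod_{j\in S}z_j$. Constants in $O(\cdot)$ are universal, except in the phrase $n^{-O(1)}$, which means inverse polynomial.

**The class $\mathcal F(\mu)$.** Fix $1\le k\le n/2$ and any distribution $\mu$ on $\{0,\dots,k\}\times\mathcal Y$. For a set $A\subseteq[n]$ of size $k$, the distribution $\mathcal D_A$ is sampled as follows.

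1. Draw $(h,y)\sim\mu$.
2. Set a uniformly random $h$-subset of the bits in $A$ to $-1$, and the rest of $A$ to $1$.
3. Draw the bits outside $A$ independently and uniformly.

We write $h(x)$ for the number of negative bits in $A$. Parities are the case $y=(-1)^h$.

For $v\in\{-1,0,1\}^n$ with support $A$, obtain $\mathcal D_v$ from $\mathcal D_A$ by multiplying each $x_j$, $j\in A$, by $v_j$. The class $\mathcal F(\mu)$ consists of all the $\mathcal D_v$. It contains the *unsigned* class $\{\mathcal D_A\}$ used in [12].

All members of $\mathcal F(\mu)$ have the same Bayes error $\operatorname{err}^*$. The best constant prediction has error $\operatorname{err}_0=\min_{y'}\Pr[y=y']$.

**The signal.** For $S\subseteq A$ of size $i$, define
$$c_i(y')=\mathbb E_{\mathcal D_A}\big[\mathbf 1\{y=y'\}\,x_S\big],\qquad p_i=\binom ki\Big/\binom ni,$$
and
$$\Gamma=\Gamma(\mu)=\max_{1\le i\le k,\ y'\in\mathcal Y}\ p_i\,c_i(y')^2 .$$
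Let $y_0$ be a label attaining the maximum, and put $c_i=c_i(y_0)$.

**The training algorithm.** As in [12], we use the activation $\sigma(z)=\min\{\max\{z,0\},6\}$. The network is
$$g^{(t)}(x)=-2y_0+\sum_{i=1}^{2q}u_i^{(t)}\sigma\big(\langle w_i^{(t)},x\rangle+b_i\big).$$
If $y_0$ is unknown, one runs the algorithm with both values.

For each $i\le q$, independently draw $r_i$ uniformly from $\{\pm1\}^n$ and $b_i$ uniformly from $[-1,1]$. Set $w_i^{(0)}=3r_i$ and $u_i^{(0)}=y_0U$. Neuron $q+i$ is a copy of neuron $i$ with the opposite output weight, so $g^{(0)}\equiv-2y_0$.

The biases stay fixed, and both layers are updated at every step:
$$w^{(t)}=(1-2\eta_t\lambda_t^w)\,w^{(t-1)}-\eta_t\widetilde\nabla_w,\qquad u^{(t)}=(1-2\eta_t\lambda_t^u)\,u^{(t-1)}-\eta_t\widetilde\nabla_u .$$
Here $\widetilde\nabla$ is the gradient of the average hinge loss of $g^{(t-1)}$ on $m$ fresh examples, plus an arbitrary perturbation of at most $1/q$ per coordinate. The perturbation may be zero, and $m=\infty$ means the population gradient. At a kink, any value between the one-sided derivatives may be used.

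With $\rho=1/(20n^2)$, the first step uses
$$\eta_1=\frac1{10q},\qquad U=\frac{\rho}{\eta_1},\qquad 2\eta_1\lambda_1^u=1,\qquad 2\eta_1\lambda_1^w=1-\frac1{6n}.$$
All later steps use one step size $\eta$ and no weight decay. Compared with [12], we have changed the scaling and the initial distribution, added an output offset, and given each layer its own decay coefficient.

## 3 Main Result

We first state what no SQ algorithm can do. Such an algorithm [15] submits functions $\Phi:\mathcal X\times\mathcal Y\to[-1,1]$ and receives their expectations up to an adversarial error $\tau$. The following bound uses the usual second-moment method [8].

**Theorem 1.** *Consider an SQ algorithm that makes $Q$ queries of tolerance $\tau$. There is a valid oracle under which, for a uniformly random member of $\mathcal F(\mu)$, the algorithm attains error below $\operatorname{err}_0-\tau$ with probability at most*
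$$4(Q+1)\,\Gamma/\tau^2 .$$
*If $k\le n^{1/3}$, the same holds for the unsigned class with $k\sqrt\Gamma$ in place of $\Gamma$.*

Our main theorem shows that a small $\Gamma$ is the only obstacle.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $k\le n/2$, $a\ge1$ and $\Gamma(\mu)\ge n^{-a}$. Put $M=n^{Ca}$ if $k\ge Ca^6$, and $M=n^{Ck}$ otherwise.*

*For all $\epsilon,\delta\in(0,1)$ there are $q,T,m_0\le\operatorname{poly}(M/(\epsilon\delta))$ and a step size $\eta$, depending only on $n,M,\epsilon,\delta$, such that the following holds. For every $\mathcal D\in\mathcal F(\mu)$ and every batch size $m\ge m_0$, with probability at least $1-\delta$ some $t\le T$ satisfies*
$$\operatorname{err}_{\mathcal D}(g^{(t)})-\operatorname{err}^*\ \le\ L_{\mathcal D}(g^{(t)})-2\operatorname{err}^*\ \le\ \epsilon .$$

In both cases $M\le n^{O(a^6)}$, so for constant $a$ the cost is polynomial, uniformly in $k$. When $k\ge Ca^6$, the cost is a fixed polynomial in $n^a$, which matches Theorem 1 up to a constant factor in the exponent. Together the two theorems give a characterization.

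**Corollary 3.** *Let $(\mu_n)$ be a sequence with $k_n\le n/2$ and $\operatorname{err}_0-\operatorname{err}^*\ge n^{-O(1)}$. The following are equivalent.*

1. *$\Gamma(\mu_n)\ge n^{-O(1)}$.*
2. *For every inverse-polynomial $\epsilon$, the training algorithm with perturbed population gradients reaches error $\operatorname{err}^*+\epsilon$, using polynomial width, weights and number of steps.*
3. *Some SQ algorithm reaches error $\operatorname{err}_0-n^{-O(1)}$, using polynomially many queries of inverse-polynomial tolerance.*

*In 2 and 3, success is required with probability $2/3$ on every member of $\mathcal F(\mu_n)$.*

*Proof.* Theorem 2 gives $1\Rightarrow2$, with the weights bounded in Section 5. For $2\Rightarrow3$, each gradient coordinate is the expectation of a polynomially bounded function, and one more query per iterate selects a good iterate. For $3\Rightarrow1$, apply Theorem 1 with $\tau$ smaller than both the tolerance and the advantage. ∎

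Section 6 derives the separations from linear methods.

## 4 Proof of Theorem 1

Under the reference distribution $\mathcal D_0$, let $x$ be uniform, and let $y$ be independent of $x$ with the marginal given by $\mu$. For a query $\Phi$, expand $\Phi_y=\Phi(\cdot,y)$ in the Fourier basis. Then
$$e_\Phi(v):=\mathbb E_{\mathcal D_v}\Phi-\mathbb E_{\mathcal D_0}\Phi=\sum_{y}\ \sum_{1\le|S|\le k}\widehat\Phi_y(S)\,c_{|S|}(y)\,v_S .$$
For a uniformly random $v$ we have $\mathbb E[v_Sv_{S'}]=p_{|S|}\mathbf 1\{S=S'\}$. Parseval's identity gives $\mathbb E\,e_\Phi(v)^2\le4\Gamma$.

Let the oracle answer according to $\mathcal D_0$ whenever that answer is valid. Fix the algorithm's randomness and consider its run on the answers of $\mathcal D_0$. This run determines $Q$ queries and a hypothesis. Treat the error indicator of the hypothesis as one more query. Its mean under $\mathcal D_0$ is at least $\operatorname{err}_0$.

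By Markov's inequality, all $Q+1$ queries satisfy $|e_\Phi(v)|\le\tau$, except with probability $4(Q+1)\Gamma/\tau^2$. In that case the run on $\mathcal D_v$ is identical, and its error is at least $\operatorname{err}_0-\tau$.

For the unsigned class, apply Cauchy–Schwarz first over the $2k$ pairs $(y,i)$, and then over the $i$-subsets of $A$. This gives
$$\mathbb E\,e_\Phi(\mathbf 1_A)^2\le4k\max_{i,y}\binom ki p_i\,c_i(y)^2 .$$
If $k\le n^{1/3}$, then $\binom ki\le(n/k)^{i/2}\le p_i^{-1/2}$. Since $|c_i(y)|\le1$, the right side is at most $4k\sqrt\Gamma$. The rest of the argument is unchanged. ∎

## 5 Proof of Theorem 2

The algorithm is equivariant under sign changes of the inputs, so we may assume $\mathcal D=\mathcal D_A$. Let $f^*$ be a Bayes classifier that depends only on $h(x)$. The proof has two parts.

**First gradient step.** After one step, a neuron's input is a multiple of the integer $\langle r,x\rangle$ plus a much smaller term that involves only the bits in $A$. The two scales can be read separately. For an inverse-polynomial fraction of the neurons, the small term gives an unbiased estimate of $h(x)$ with variance $O(a\log n)$. This is too noisy for rounding, but the output layer can remove the noise by deconvolution at cost $n^{O(a)}$.

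**Convergence of gradient descent.** The resulting output weights have small norm when the network is wide. The first layer then moves very little during the remaining steps, and a regret bound for the output layer completes the proof.

Two technical lemmas are proved in the appendix.

### 5.1 First Gradient Step

At initialization, the derivative of the loss with respect to the output is $-y_0\mathbf 1\{y=y_0\}$. Since $\langle r,x\rangle$ is odd and $|b|\le1$,
$$\sigma'(3\langle r,x\rangle+b)=\mathbf 1\{\langle r,x\rangle=1\}.$$
With an exact population gradient, a neuron $i\le q$ with $r_i=r$ would therefore receive the weight
$$\bar w(r)=\frac r{2n}+\rho\,G(r),\qquad G(r)=\mathbb E_{\mathcal D}\big[\mathbf 1\{y=y_0\}\,\mathbf 1\{\langle r,x\rangle=1\}\,x\big].$$

Let $\nu(r)$ be the number of negative coordinates of $r$ in $A$. For uniform $x$, put
$$\phi_i=\mathbb E\big[\mathbf 1\{x_1+\dots+x_n=1\}\,x_1\cdots x_i\big].$$
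The first lemma splits the gradient into a multiple of $r$ and a vector supported on $A$.

**Lemma 4.** *We have $G(r)=\gamma r+d$, where $d_j=0$ for $j\notin A$. For $j\in A$,*
$$d_j=P\big((r_l)_{l\in A\setminus\{j\}}\big),\qquad P(z)=\sum_{S\subseteq[k-1]}c_{|S|+1}\big(\phi_{|S|}-\phi_{|S|+2}\big)z_S .$$
*The scalar $\gamma$ depends only on $\nu(r)$. Moreover, $|\gamma|\le1$ and $|d_j|\le2$.*

*Proof.* The function $x_j\mathbf 1\{\langle r,x\rangle=1\}$ has Fourier coefficient $\phi_{|S\triangle\{j\}|}\,r_Sr_j$ at $S$. Hence
$$G_j(r)=r_j\sum_{S\subseteq A}c_{|S|}\,\phi_{|S\triangle\{j\}|}\,r_S .$$
Set $\gamma=\sum_{S\subseteq A}c_{|S|}\phi_{|S|+1}r_S$, which is symmetric in the coordinates in $A$. Subtracting $\gamma r_j$ leaves only the sets that contain $j$, and gives the stated formula. The bounds follow because $|G_j|\le1$ for all $j$, and $|G_j|=|\gamma|$ for $j\notin A$. ∎

Every Fourier level of the activation pattern carries inverse-polynomial weight, so no moment is missed.

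**Lemma 5.** *For $0\le i\le n$ we have $\binom ni\phi_i^2\ge1/(4n^4)$. For $0\le i\le k-1$,*
$$\frac1{4n^4}\le\binom ni(\phi_i-\phi_{i+2})^2\le4 .$$

The polynomial $P$ is symmetric. Once $\nu(r)$ is fixed, $d_j$ therefore takes one value $d_+$ on the coordinates of $A$ with $r_j=1$, and one value $d_-$ on those with $r_j=-1$. Let $\bar d=\frac1k\sum_{j\in A}d_j$. We next find neurons for which $d_+$ and $d_-$ are close to each other and not too small. Put
$$i_0=\left\lceil\frac{(a+12)\ln n}{\ln(n/k)}\right\rceil .$$
Since $\ln n/\ln(n/k)\le1+\log_2k$, we have $i_0=O(a\log 2k)$.

**Lemma 6.** *If $k\ge100\,i_0$, there is a value $\nu\in[k/4,3k/4]$ such that $\Pr[\nu(r)=\nu]\ge n^{-a-7}/16$ and, whenever $\nu(r)=\nu$,*
$$\bar d^{\,2}\ge n^{-a-7}/4,\qquad k\,(d_--d_+)^2\le43\,i_0\,\bar d^{\,2}.$$

*Proof.* The Fourier weight of $P$ at level $i$ is
$$\omega_i=\binom{k-1}ic_{i+1}^2(\phi_i-\phi_{i+2})^2 .$$
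We have $p_{i+1}\le\binom{k-1}i/\binom ni\le(k/n)^i$, where the first inequality uses $k\le n-i$. Lemma 5 gives
$$\|P\|_2^2\ge\frac{\Gamma}{4n^4}\ge n^{-a-6},\qquad \sum_{i>i_0}i\,\omega_i\le4k^2(k/n)^{i_0}\le n^{-a-10}\le\frac{\|P\|_2^2}{81}.\tag{1}$$
Thus the total influence $I=\sum_ii\,\omega_i$ is at most $2i_0\|P\|_2^2$.

Let $\Delta=\sum_{j\in A}(d_j-\bar d)^2$. For distinct $j,l\in A$, the values $d_j$ and $d_l$ are evaluations of $P$ that differ by resampling one variable. Hence $\mathbb E(d_j-d_l)^2=2I/(k-1)$. Since $\Delta=\frac1{2k}\sum_{j,l}(d_j-d_l)^2$, we get
$$\mathbb E\Delta=I,\qquad \mathbb E\,\bar d^{\,2}=\|P\|_2^2-I/k\ge0.98\,\|P\|_2^2 .$$

Let $\mathcal E$ be the event $\nu(r)\notin[k/4,3k/4]$. By Hoeffding's inequality its probability is at most $2e^{-k/8}$. Bonami's lemma [18] states that $\|f\|_4^2\le3^{i_0}\|f\|_2^2$ for every $f$ of degree at most $i_0$ on the uniform cube. Use $\bar d^{\,2}\le\frac1k\sum_jd_j^2$ and split $P$ at level $i_0$. Cauchy–Schwarz for the low part, and (1) for the high part, give$$\mathbb E\big[\bar d^{\,2}\mathbf 1_{\mathcal E}\big]\le\Big(2\cdot3^{i_0}\sqrt{2e^{-k/8}}+\tfrac2{81}\Big)\|P\|_2^2\le0.1\,\|P\|_2^2 .$$

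It follows that $Y=\bar d^{\,2}\mathbf 1_{\mathcal E^c}-\Delta/(8i_0)$ has mean at least $\|P\|_2^2/4$. It is a function of $\nu(r)$, which takes at most $n$ values. So some $\nu$ satisfies
$$\Pr[\nu(r)=\nu]\cdot Y(\nu)\ge n^{-a-7}/4 .$$
Since $Y\le\bar d^{\,2}\le4$, the bounds on the probability and on $\bar d^{\,2}$ follow. Since $Y(\nu)>0$, we also have $\nu\in[k/4,3k/4]$ and $\Delta\le8i_0\bar d^{\,2}$. Finally,
$$\Delta=\frac{\nu(k-\nu)}k(d_--d_+)^2\ge\frac{3k}{16}(d_--d_+)^2 .\qquad∎$$

To see what these neurons measure, fix $x$ with $h(x)=h$ and condition on $\nu(r)=\nu$. Let $H_h$ count the coordinates $j\in A$ with $x_j=r_j=-1$. It is hypergeometric: the size of the intersection of a fixed $h$-subset and a random $\nu$-subset of a $k$-set. With $\kappa=(d_--d_+)/\bar d$,
$$\frac k2-\frac{\langle d,x\rangle}{2\bar d}=\frac{H_hd_-+(h-H_h)d_+}{\bar d}=h+\kappa\Big(H_h-\frac{h\nu}k\Big)=:Z_h .\tag{2}$$

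The next lemma removes the noise in $Z_h$ exactly. Its proof adapts deconvolution kernels [20] to noise whose law depends on the unknown $h$.

**Lemma 7.** *There is a universal constant $C_0\ge3$ with the following property. Suppose that $V\ge C_0$, $k\ge C_0V^5$ and $\kappa^2k\le V$. For every $\psi:\{0,\dots,k\}\to[-3,3]$ there is a $C^2$ function $F:\mathbb R\to\mathbb R$ such that*
$$\mathbb E\,F(Z_h)=\psi(h)\ \text{ for all }h,\qquad |F|,\,|F'|,\,|F''|\le k\,e^{C_0V}.$$

We can now write the Bayes classifier as an average of neurons.

**Lemma 8.** *There is a function $\bar u(r,b)$ with $|\bar u|\le M$ such that, for every $x\in\mathcal X$,*
$$-2y_0+\mathbb E_{r,b}\big[\bar u(r,b)\,\sigma(\langle\bar w(r),x\rangle+b)\big]=f^*(x).$$

*Proof.* Put $\psi=f^*+2y_0$. This is a function of $h(x)$ with values in $[-3,3]$. By Lemma 4,
$$\langle\bar w(r),x\rangle=\zeta\langle r,x\rangle+\rho\langle d,x\rangle,\qquad \zeta=\frac1{2n}+\rho\gamma .$$
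Here $n\zeta\in[0.45,0.55]$ and $n\rho|\langle d,x\rangle|\le0.05$. In particular, $|\langle\bar w(r),x\rangle|<1$.

Fix a smooth function $K$ that equals $1$ on $[-0.1,0.1]$ and vanishes outside $[-0.4,0.4]$. For every odd integer $s$,
$$K\big(n(\langle\bar w(r),x\rangle-\zeta s)\big)=\mathbf 1\{\langle r,x\rangle=s\}.\tag{3}$$
Also, if $J$ is a $C^2$ function supported in $(-1,1)$, Taylor's formula gives
$$J(z)=\mathbb E_b\big[2J''(-b)\,\sigma(z+b)\big]\qquad\text{for }|z|\le1.\tag{4}$$

*Case $k\ge Ca^6$.* Set $V=\max\{C_0,43i_0\}=O(a\log2k)$. We have $a^5\le(k/C)^{5/6}$ and $\log^5(2k)=O(k^{1/6})$. For large $C$, it follows that $k\ge C_0V^5\ge100\,i_0$.

Take $\nu$ from Lemma 6 and $F$ from Lemma 7. The numbers $\zeta$ and $\bar d$ are constant on the event $\nu(r)=\nu$. Define
$$J(z)=\sum_{s\text{ odd},\ |s|\le n}K\big(n(z-\zeta s)\big)\;F\Big(\frac k2-\frac{z-\zeta s}{2\rho\bar d}\Big).$$
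The summands have disjoint supports inside $(-1,1)$. Since $ke^{C_0V}$ and $1/(\rho|\bar d|)$ are at most $n^{O(a)}$, so is $|J''|$.

By (2) and (3), $J(\langle\bar w(r),x\rangle)=F(Z_{h(x)})$ whenever $\nu(r)=\nu$. The conditional mean of this quantity is $\psi(h(x))$. By (4), we may therefore take
$$\bar u(r,b)=2J''(-b)\,\frac{\mathbf 1\{\nu(r)=\nu\}}{\Pr[\nu(r)=\nu]},$$
which is bounded by $n^{O(a)}$.

*Case $k<Ca^6$.* For every $x$ and $S$,
$$\mathbb E_r\big[r_S\mathbf 1\{\langle r,x\rangle=1\}\big]=\phi_{|S|}\,x_S .$$
Let $J_r(z)=K(n(z-\zeta))$, where $\zeta$ depends on $r$. Expand $\psi=\sum_{S\subseteq A}\widehat\psi(S)x_S$ as a function on the cube. By (3) and (4), we may take
$$\bar u(r,b)=2J_r''(-b)\sum_{S\subseteq A}\frac{\widehat\psi(S)\,r_S}{\phi_{|S|}} .$$
Lemma 5 bounds this by $n^{O(k)}$.

The implied constants do not depend on $C$, so in both cases $|\bar u|\le M$ when $C$ is large. ∎

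It remains to pass to finite width and finite batches. Put $\epsilon_1=\epsilon\delta/2$. Let $g_u^{(t)}$ denote the network with first layer $w^{(t)}$ and output weights $u$.

**Lemma 9.** *For a large universal constant $C'$, suppose that*
$$q\ge C'M^2\big(n+\ln\tfrac1\delta\big)/\epsilon_1^2,\qquad m\ge C'M^2\ln(qn/\delta)/\epsilon_1^2 .$$
*Then, with probability at least $1-\delta/2$, there is $u^*$ such that*
$$\|u^*\|_2\le M/\sqrt q,\qquad \max_x|g_{u^*}^{(1)}(x)-f^*(x)|\le\epsilon_1/4 .$$

*Proof.* Set $u_i^*=\bar u(r_i,b_i)/q$ for $i\le q$, and $u_i^*=0$ otherwise. Then $\|u^*\|_2\le M/\sqrt q$ and $\|u^*\|_1\le M$.

First give the neurons the weights $\bar w(r_i)$. Apart from the offset, the output is then an average of $q$ independent terms bounded by $2M$. By Lemma 8, Hoeffding's inequality and a union bound over the $2^n$ inputs, the output is within $\epsilon_1/8$ of $f^*$ everywhere, except with probability $\delta/4$.

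Let $\widehat G$ be the estimate of $G$ from the first batch. Another application of Hoeffding's inequality gives
$$\max_{i\le q}\|\widehat G(r_i)-G(r_i)\|_\infty\le\frac{\epsilon_1}{16M},$$
except with probability $\delta/4$. Including the perturbation, we obtain for every $i\le q$ and every $x$
$$|\langle w_i^{(1)}-\bar w(r_i),x\rangle|\le\frac{n\rho\,\epsilon_1}{16M}+\frac{n\eta_1}q\le\frac{\epsilon_1}{8M}.$$
Since $\sigma$ is $1$-Lipschitz, using the actual weights changes the output by at most $\epsilon_1/8$. ∎

### 5.2 Convergence of Gradient Descent

Set
$$T=\lceil1600M^2/\epsilon_1^2\rceil,\qquad \eta=\frac{\epsilon_1}{200q}.$$
We first check that further training preserves the features.

**Lemma 10.** *Let $\|u^*\|_2\le M/\sqrt q$. For all $1\le t\le T$ and all $x$,*
$$\|u^{(1)}\|_2\le\frac1{\sqrt q},\qquad\|u^{(t)}\|_2\le\frac{2T}{\sqrt q},\qquad|g_{u^*}^{(t)}(x)-g_{u^*}^{(1)}(x)|\le\frac{MnT^2}{q^2}.$$

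*Proof.* Every coordinate of $\widetilde\nabla_u$ has magnitude at most $7$, so $\|\widetilde\nabla_u\|_2\le10\sqrt q$. The first step erases $u^{(0)}$, which gives the first bound. Summing the later steps gives the second.

After the first step, the gradient of the first layer has Frobenius norm at most
$$\sqrt n\,\|u^{(t)}\|_2+\sqrt{2qn}/q\le4T\sqrt{n/q}.$$
Therefore $\|w^{(t)}-w^{(1)}\|_F\le T^2\sqrt n\,q^{-3/2}$. By Cauchy–Schwarz, the output changes by at most $\|u^*\|_2\sqrt n\,\|w^{(t)}-w^{(1)}\|_F$. ∎

*Proof of Theorem 2.* Choose $q$ large enough for Lemma 9 and for
$$5T/q+MnT^2/q^2\le\epsilon_1/4 .$$
Then choose $m_0$ as in Lemma 9. All these parameters are polynomial in $M/(\epsilon\delta)$. Condition on the event of Lemma 9.

Let $\ell_t(u)$ be the loss of $g_u^{(t)}$ on batch $t+1$. It is convex in $u$. Let $\widetilde\nabla_t$ be the perturbed gradient used in that step. Expanding $\|u^{(t+1)}-u^*\|_2^2$ and telescoping gives
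$$\frac1T\sum_{t=1}^T\langle\widetilde\nabla_t,u^{(t)}-u^*\rangle\le\frac{\|u^{(1)}-u^*\|_2^2}{2\eta T}+50\eta q\le\frac{400M^2}{\epsilon_1T}+\frac{\epsilon_1}4\le\frac{\epsilon_1}2 .$$
The perturbation has norm at most $\sqrt{2/q}$, and $\|u^{(t)}-u^*\|_2\le3T/\sqrt q$. By convexity,
$$\frac1T\sum_{t=1}^T\big(\ell_t(u^{(t)})-\ell_t(u^*)\big)\le\frac{\epsilon_1}2+\frac{5T}q .$$

Since $L_{\mathcal D}(f^*)=2\operatorname{err}^*$, Lemmas 9 and 10 give
$$L_{\mathcal D}(g_{u^*}^{(t)})\le2\operatorname{err}^*+\frac{\epsilon_1}4+\frac{MnT^2}{q^2}.$$
Batch $t+1$ is independent of $u^*$ and of the weights at time $t$. Taking expectations,
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\big(L_{\mathcal D}(g^{(t)})-2\operatorname{err}^*\big)\Big]\le\epsilon_1 .\tag{5}$$

Finally, we recall the standard comparison between the two losses [22]. Fix $x$, and let $p=\Pr[y=f^*(x)\mid x]\ge1/2$. The conditional hinge loss of any prediction is at least $2(1-p)$. If the sign of the prediction disagrees with $f^*(x)$, that loss is at least $1$, while the excess classification error is $2p-1$. Hence every $g$ satisfies
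$$0\le\operatorname{err}_{\mathcal D}(g)-\operatorname{err}^*\le L_{\mathcal D}(g)-2\operatorname{err}^* .$$
By Markov's inequality, the average in (5) exceeds $\epsilon$ with probability at most $\delta/2$. ∎

## 6 Examples and Separation from Linear Methods

We use the Fourier argument behind Theorem 1 of [12], in the following form. Suppose that $y=x_A$, and that the inputs under $\mathcal D_A$ are a mixture containing the uniform distribution with weight $1-\alpha$. For every embedding $\Psi:\mathcal X\to[-1,1]^N$, some $A$ satisfies
$$\min_{\|w\|_2\le B}L_{\mathcal D_A}(\langle w,\Psi\rangle)\ge(1-\alpha)\left(1-B\sqrt{N\Big/\binom nk}\,\right).\tag{6}$$
Indeed, the hinge loss on the uniform component is at least $1-B\|\widehat\Psi(A)\|_2$, and $\sum_A\|\widehat\Psi(A)\|_2^2\le N$.

**The family of Daniely and Malach.** Let $3\le k\le n/2$. With probability $\alpha$, give all the bits in $A$ one common random sign. Otherwise, draw them uniformly.

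For odd $k$ we have $c_1(1)=\alpha/2$, and for even $k$ we have $c_2(1)=\alpha$. In both cases $\Gamma\ge\alpha^2/(4n^2)$. For every inverse-polynomial $\alpha$, Theorem 2 gives hinge loss $\epsilon$ with polynomial width, time and sample size. At $k=\lfloor n/2\rfloor$, in contrast, (6) shows that a linear method needs $B\sqrt N\ge2^{n/2-O(\log n)}$ to reach loss $(1-\alpha)/2$. The result of [12] concerns $\alpha=1/2$ and odd $k=O(n^{1/10})$.

The width in [12] does not depend on $n$. For $\alpha=1/2$, odd $k$ and exact population gradients, our argument recovers this as well. Start from $w^{(0)}=0$, and use $y_0=1$ and $\rho=2/k$. After one step, a pair of neurons with $b>0$ has inputs $b\pm s/(2k)$, where $s=\sum_{j\in A}x_j$ is odd. Write
$$f^*+2=J_+\big(s/(2k)\big)+J_-\big(-s/(2k)\big),$$
with $J_\pm$ supported in $(-1,0)$ and $|J_\pm''|=O(k^2)$. Applying (4) to both neurons of the pair replaces Lemma 8, with $M=O(k^2)$. All first-layer gradients are supported on $A$, so $k$ replaces $n$ in the remaining estimates. The width is then $\operatorname{poly}(k/(\epsilon\delta))$.

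**Labels with no low-degree correlation.** Fix a constant $1\le\ell<k/2$. Let $y=x_A$, and give $x$ the density
$$1+\frac1{2\binom k\ell}\sum_{S\subseteq A,\ |S|=\ell}x_S$$
relative to the uniform distribution. The inputs are $(\ell-1)$-wise uniform, and the label is uncorrelated with every polynomial of degree below $k-\ell$.

Nevertheless $c_\ell(1)=1/\big(4\binom k\ell\big)$, so $\Gamma\ge n^{-2\ell}/16$. The network therefore learns in polynomial time, while (6) holds with $\alpha=1/2$.

## 7 Discussion and Future Work

For exchangeable relevant bits hidden among uniform bits, a depth-two network trained by gradient descent has the polynomial-time power of the whole SQ model. The strong single-bit correlations used in [12] are one way to obtain an inverse-polynomial signal, and any other way works too.

The result has several limits. We have not optimized the polynomial in Theorem 2. The proof uses a discrete initialization and a distinguished first step. The lower bound (6), like that of [12], concerns the hinge loss and does not bound classification error. It would be interesting to know whether Corollary 3 holds for a Gaussian initialization, for a single step size, or when the irrelevant bits are biased as in [10, 4].

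## A Additional Proof Details

*Proof of Lemma 5.* Write $n=2s+1$ and $l=\lfloor i/2\rfloor$. On the set $\sum_jx_j=1$,
$$\prod_j(1+zx_j)=(1+z)(1-z^2)^s .$$
Comparing the coefficients of $z^i$ gives
$$\binom ni\phi_i=\phi_0\,(-1)^l\binom sl .$$
Here $\phi_0\ge1/(n+1)\ge1/(2n)$, because $1$ is a mode of $\sum_jx_j$.

Vandermonde's identity and log-concavity of the binomial coefficients give $\binom{2s}{2l}\le n\binom sl^2$. Also $\binom ni\le n\binom{2s}{2l}$. Therefore
$$\binom ni\phi_i^2=\phi_0^2\binom sl^2\Big/\binom ni\ge\frac1{4n^4}.$$
The numbers $\phi_i$ and $\phi_{i+2}$ have opposite signs, which gives the second lower bound.

For $i\le k-1$ we have $i+2\le(n+1)/2$, so $\binom n{i+2}\ge\binom ni$. By Parseval's identity, both $\phi_i^2$ and $\phi_{i+2}^2$ are then at most $1/\binom ni$. This gives the upper bound. ∎

*Proof of Lemma 7.* We build one filter for each value of $h$, and show that the matrix of their expected responses is close to the identity. The implied constants below do not depend on $C_0$.

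**The noise.** A hypergeometric variable with population size $k$ is distributed as a sum of at most $k$ independent Bernoulli variables [21]. Thus $X_h=Z_h-h$ is distributed as a sum of at most $k$ independent centered variables, each supported in an interval of length $|\kappa|$. Its variance is
$$v_h=\kappa^2\,\frac{h(k-h)\,\nu(k-\nu)}{k^2(k-1)} .$$
This formula and Hoeffding's lemma give
$$v_h\le V,\qquad|v_h-v_l|\le\kappa^2|h-l|,\qquad\mathbb E\,e^{|X_h|}\le2e^{V/8}.\tag{7}$$
For $|\theta\kappa|\le1/2$, expanding the logarithm of each summand's characteristic function gives
$$\mathbb E\,e^{\mathrm i\theta X_h}=\exp\big(-\theta^2v_h/2+O(k|\theta\kappa|^3)\big).\tag{8}$$

**The filters.** Let $\beta$ be the convolution of the uniform density on $[-\pi,\pi]$ with the Gaussian density of variance $1/(2V)$:
$$\beta(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{V/\pi}\;e^{-V(\theta-t)^2}\,dt .$$
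Because of the uniform factor, $\int e^{\mathrm i\theta j}\beta(\theta)\,d\theta=\mathbf 1\{j=0\}$ for every integer $j$. For $|\theta|\ge30$ we have $(|\theta|-\pi)^2\ge3\theta^2/4$, and hence
$$e^{V\theta^2/2}\beta(\theta)\le\sqrt V\,e^{-V\theta^2/4}.\tag{9}$$

For $0\le l\le k$, define
$$F_l(z)=\int_{\mathbb R}e^{\mathrm i\theta(z-l)}\,e^{v_l\theta^2/2}\,\beta(\theta)\,d\theta .$$
This function is real because $\beta$ is even. By (9), $F_l$ and its first two derivatives are bounded by $e^{O(V)}$.

The integrand is entire and decays in horizontal strips. Moreover, $|\beta(\theta\pm\mathrm i)|\le e^V\beta(\theta)$ for real $\theta$. Shifting the contour to $\operatorname{Im}\theta=\operatorname{sign}(z-l)$ therefore gives
$$|F_l(z)|\le e^{O(V)}e^{-|z-l|}.\tag{10}$$
Let $R$ be the matrix with entries $R_{hl}=\mathbb E\,F_l(Z_h)$.

**Distant entries.** By (7) and (10), $|R_{hl}|\le e^{C_1V-|h-l|}$ for a universal constant $C_1\ge3$. In each row, the entries with $|h-l|>2C_1V$ therefore have total absolute value at most $1/4$.

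**Nearby entries.** Suppose that $|h-l|\le2C_1V$. We have
$$R_{hl}-\mathbf 1\{h=l\}=\int e^{\mathrm i\theta(h-l)}\Big(e^{v_l\theta^2/2}\,\mathbb E\,e^{\mathrm i\theta X_h}-1\Big)\beta(\theta)\,d\theta .$$
For large $C_0$, estimate (8) applies on $|\theta|\le30$. Together with (7), it bounds the expression in parentheses there by
$$O(\kappa^2V+k|\kappa|^3)=O(V^{3/2}/\sqrt k).$$
By (9), the range $|\theta|>30$ contributes $O(e^{-V})$.

Each row has $O(V)$ nearby entries. Their total deviation from the identity is therefore
$$O\big(V^{5/2}/\sqrt k+Ve^{-V}\big),$$
which is at most $1/4$ when $C_0$ is large.

**Inversion.** Every row of $R-\mathrm{Id}$ has absolute sum at most $1/2$. Hence $R$ is invertible, and $\|R^{-1}\psi\|_\infty\le6$. The function
$$F=\sum_{l=0}^k(R^{-1}\psi)_l\,F_l$$
satisfies $\mathbb E\,F(Z_h)=\psi(h)$ for all $h$. It and its first two derivatives are bounded by $6(k+1)e^{O(V)}$, which is at most $ke^{C_0V}$ for large $C_0$. ∎
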